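# A Telescoping Proof of the Exact Coverage of Score Permutation Confidence Regions for GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Score Permutation (ScoPe) method of Csáji (2016) builds confidence regions for the parameters of a GARCH process. Their coverage probability is exact for every sample size and every noise distribution. The original proof, like the later proofs for general random permutation tests, first establishes a symmetry in the joint law of the observed and permuted statistics, and then deduces the law of a rank. This note removes both steps. Given the noise, the generating function of the rank is a geometric sum, and its average over the rearrangements of the noise telescopes. These two identities prove the theorem in full, ties included, without any lemma or auxiliary randomization.

## 1 INTRODUCTION

In many time series, calm and turbulent periods alternate. The ARCH model of Engle (1982) and its extension, the GARCH model of Bollerslev (1986), describe this by letting the conditional variance depend on the past. Their parameters are usually fitted by *Quasi-Maximum Likelihood* (QML), and the customary confidence ellipsoids around this estimate are justified only asymptotically.

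Csáji (2016) gave a *finite sample* alternative, called ScoPe. It tests a parameter by ranking the norm of its score among the norms of scores recomputed from randomly permuted residuals. The main result of that paper, its Theorem 3, says that the true parameter is accepted with *exactly* the prescribed probability.

ScoPe is a random permutation test. The shortest justifications of such tests that we know are those of Hemerik and Goeman (2018) and Ramdas et al. (2023). Like Csáji's proof, they show that the observed statistic and its permuted copies play symmetric roles, although the algorithm treats them differently. Turning this symmetry into an exact level takes a second argument, which must deal with ties (see Section 4).

An older approach is to *calculate* the law of the rank as a mixture of binomials (Dwass, 1957; Phipson and Smyth, 2010). For a continuous null distribution this gives a beta integral. Permutation distributions are discrete, however. Counting ties conservatively, Phipson and Smyth (2010, Section 6) arrive at a finite sum, which they approximate by an integral. For independent discrete samples with random tie-breaking, Saad et al. (2019, Theorem 3.8) write the conditional law of the rank as a double sum, over the number of ties and the position among them.

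This note follows the older approach, but conditions on the *tie-breaking order* instead of on the number of ties. The comparisons then become independent, and the theorem reduces to the formula for a geometric sum (see Section 5).

Two ingredients are borrowed. Calculating conditionally on the data goes back to Dwass (1957), and averaging over all rearrangements to Hoeffding (1952). The contribution is the geometric sum and its telescoping. We have not seen this argument elsewhere, though it is elementary enough to have been noticed before.

## 2 GARCH MODELS

We observe $X_{1-p},\dots,X_n$, where for $t=1,\dots,n$,

$$
X_t=\sigma_t\varepsilon_t,\qquad 
\sigma_t^2=\omega^*+\sum_{i=1}^p\alpha_i^*X_{t-i}^2+\sum_{j=1}^q\beta_j^*\sigma_{t-j}^2 . \tag{1}
$$

The noise $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ has i.i.d. entries with mean zero and variance one. Candidate parameters $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ range over a set $\Theta$ on which $\omega>0$ and $\alpha_i,\beta_j\ge0$. The true parameter is $\theta^*$. Stationarity is not assumed.

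## 3 QUASI-MAXIMUM LIKELIHOOD

Given nonnegative initial values $\widehat\sigma^2_0(\theta),\dots,\widehat\sigma^2_{1-q}(\theta)$, a candidate $\theta$ determines the fitted variances and the *residuals*

$$
\widehat\sigma_t^2(\theta)\triangleq\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\widehat\sigma_{t-j}^2(\theta),
\qquad 
\widehat\varepsilon_t(\theta)\triangleq \frac{X_t}{\widehat\sigma_t(\theta)} . \tag{2}
$$

The QML estimate minimizes $\ell_n(\theta)\triangleq\frac1n\sum_{t=1}^n[\log\widehat\sigma_t^2(\theta)+\widehat\varepsilon_t^{\,2}(\theta)]$, whose gradient is the *score*

$$
\nabla_\theta\,\ell_n(\theta)=\frac1n\sum_{t=1}^n\frac{1-\widehat\varepsilon_t^{\,2}(\theta)}{\widehat\sigma_t^2(\theta)}\,\nabla_\theta\,\widehat\sigma_t^2(\theta). \tag{3}
$$

As in Csáji's proof, the initial data ($X_t$, $\widehat\sigma_t^2(\theta)$ and $\nabla_\theta\widehat\sigma_t^2(\theta)$ for $t\le0$) are treated as fixed. If they are random and independent of $\varepsilon$, as the past of a causal process is, everything below holds conditionally on them, and hence also unconditionally.

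## 4 EXACT COVERAGE VIA EXCHANGEABILITY

We recall the existing proofs for comparison only, and use none of their results. For $x\in\mathbb R^n$ and a permutation $\pi$ of $\{1,\dots,n\}$, write $x_\pi\triangleq(x_{\pi(1)},\dots,x_{\pi(n)})$. A random permutation test ranks a statistic $T(\varepsilon)$ against $T(\varepsilon_{\pi_1}),\dots,T(\varepsilon_{\pi_{m-1}})$, where the $\pi_i$ are independent and uniform. Its exactness is usually shown in two steps.

**(E1)** *The joint law of the $m$ statistics is symmetric.* Csáji (2016) introduces an extra random permutation, uses two independence facts about it, conditions on the re-permuted noise, and removes the conditioning by a lemma of Csáji et al. (2015). The argument of Ramdas et al. (2023, equation (11) and Section 2.5) is shorter, but it still needs the extra permutation and the joint law of its compositions with the others. Hemerik and Goeman (2018, Theorem 2) either multiply the sampled permutations by the inverse of a randomly selected one, or condition on the orbit of the data.

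**(E2)** *Symmetry and random tie-breaking give an exact level.* Csáji cites Lemma 3 of Csáji et al. (2015) for this step; see also Dufour (2006). Ramdas et al. state only an inequality. Hemerik and Goeman (2018, Proposition 3) obtain equality by a further calculation, for a test that is randomized at the critical value.

## 5 SCORE PERMUTATION

We now state Csáji's construction and theorem, and prove the theorem without (E1) or (E2). The assumptions are his.

**(P1)** *The data follow (1) with $\theta^*\in\Theta$.*

**(P2)** *The initial variances are correct: $\widehat\sigma_t^2(\theta^*)=\sigma_t^2$ for $1-q\le t\le0$.*

For $\theta\in\Theta$ and $y\in\mathbb R^n$, run the model with parameter $\theta$ and noise $y$:

$$
\begin{aligned}
\bar\sigma_t^2&\triangleq\omega+\sum_{i=1}^p\alpha_i\bar X_{t-i}^2+\sum_{j=1}^q\beta_j\bar\sigma_{t-j}^2,
\qquad \bar X_t\triangleq\bar\sigma_t\,y_t,\\
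D_t&\triangleq\bigl(1,\bar X_{t-1}^2,\dots,\bar X_{t-p}^2,\bar\sigma_{t-1}^2,\dots,\bar\sigma_{t-q}^2\bigr)^{\mathrm T}+\sum_{j=1}^q\beta_jD_{t-j}.
\end{aligned}
$$

For $t\le0$ we set $\bar X_t=X_t$, $\bar\sigma_t^2=\widehat\sigma_t^2(\theta)$ and $D_t=\nabla_\theta\widehat\sigma_t^2(\theta)$. Thus $D_t$ is the gradient of $\bar\sigma_t^2$ with the trajectory $\{\bar X_t\}$ treated as data, just as $\{X_t\}$ is in (3). The score of this trajectory is

$$
S_\theta(y)\triangleq\frac1n\sum_{t=1}^n\frac{1-y_t^2}{\bar\sigma_t^2}\,D_t ,
$$

which is continuous in $y$ because $\bar\sigma_t^2\ge\omega>0$. The perturbed scores of ScoPe are $B(\theta,\pi)\triangleq S_\theta(\widehat\varepsilon(\theta)_\pi)$. The identity permutation $\pi_0$ gives back (3).

Choose integers $m>r>0$. Draw uniform permutations $\pi_1,\dots,\pi_{m-1}$ of $\{1,\dots,n\}$ and a uniform tie-breaking permutation $\nu$ of $\{0,\dots,m-1\}$, independently of each other and of the process. With $Z_i\triangleq\|B(\theta,\pi_i)\|^2$, the *rank* of the reference value $Z_0$ is

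$$
\mathcal R_m(\theta)\triangleq1+\sum_{i=1}^{m-1}\mathbb I\Bigl(Z_i<Z_0\ \text{ or }\ \bigl(Z_i=Z_0\text{ and }\nu(i)<\nu(0)\bigr)\Bigr), \tag{4}
$$

and the confidence region is $\widehat\Theta_n(m,r)\triangleq\{\theta\in\Theta:\mathcal R_m(\theta)\le m-r\}$.

**Theorem 1** (Csáji, 2016, Theorem 3). *Under (P1) and (P2), the rank $\mathcal R_m(\theta^*)$ is uniform on $\{1,\dots,m\}$, and therefore*

$$
\mathbb P\bigl(\theta^*\in\widehat\Theta_n(m,r)\bigr)=1-\frac rm .
$$

### Proof of Theorem 1

We calculate the generating function of $R\triangleq\mathcal R_m(\theta^*)$. At $\theta^*$, the variance recursions (1) and (2) have the same coefficients and, by (P2), the same initial values. Hence $\widehat\varepsilon(\theta^*)=\varepsilon$ and $Z_i=T(\varepsilon_{\pi_i})$, where $T\triangleq\|S_{\theta^*}\|^2$. Fix $z>1$. Let $g(y)$ be the average of $z^{R-1}$ over $\pi_1,\dots,\pi_{m-1},\nu$ when $\varepsilon$ is replaced by a fixed vector $y$. By independence, $\mathbb E[z^{R-1}]=\mathbb E[g(\varepsilon)]$.

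Fix $x\in\mathbb R^n$, and let $v_1<\dots<v_K$ be the distinct values of $T$ on the rearrangements of $x$. Let $F_k$ be the fraction of permutations $\gamma$ with $T(x_\gamma)\le v_k$, and let $F_0\triangleq0$. Put $u_k\triangleq1+(z-1)F_k$, which is the generating function of an indicator with mean $F_k$. Then $1=u_0<\dots<u_K=z$.

Let $y$ be a rearrangement of $x$ with $T(y)=v_k$. A uniform shuffle of $y$ is a uniform shuffle of $x$. So, given $\nu$, the $i$th indicator in (4) has mean $F_k$ if $\nu(i)<\nu(0)$, and mean $F_{k-1}$ otherwise. These indicators are independent, as the $i$th depends only on $\pi_i$. The first case occurs for exactly $j=\nu(0)$ indices, and $\nu(0)$ is uniform on $\{0,\dots,m-1\}$. Therefore

$$
g(y)=\frac1m\sum_{j=0}^{m-1}u_k^{\,j}\,u_{k-1}^{\,m-1-j}=\frac{u_k^m-u_{k-1}^m}{m\,(u_k-u_{k-1})}. \tag{5}
$$

The fraction of permutations $\gamma$ with $T(x_\gamma)=v_k$ is $F_k-F_{k-1}=(u_k-u_{k-1})/(z-1)$, so

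$$
\frac1{n!}\sum_\gamma g(x_\gamma)=\sum_{k=1}^K\frac{u_k^m-u_{k-1}^m}{m\,(z-1)}=\frac{z^m-1}{m\,(z-1)}. \tag{6}
$$

This holds for every $x$. Put $x=\varepsilon$ and take expectations. Each $\varepsilon_\gamma$ has the law of $\varepsilon$, so $\mathbb E[z^{R-1}]=(1+z+\dots+z^{m-1})/m$ for all $z>1$. Comparing coefficients shows that $R$ is uniform. By (P1), the coverage probability is $\mathbb P(R\le m-r)=1-r/m$. $\Box$

We add four remarks.

(i) *What has been removed.* The proof draws no random object beyond those of the algorithm and never composes two random permutations. It needs no conditional law of the noise, no symmetry of the joint law of $Z_0,\dots,Z_{m-1}$, and no lemma on ranks. The saving lies in what has to be proved: a reader who takes (E1) and (E2) as known can of course quote them in fewer lines.

(ii) *What has been used.* The argument needs only that $T$ is measurable, that $\varepsilon$ is exchangeable and, as far as the law of $\nu$ is concerned, that $\nu(0)$ is uniform. It therefore also covers Csáji's variant with standardized residuals, since standardization commutes with permutations and merely changes $T$.

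(iii) *Ties cannot be ignored.* They occur even for continuous noise, since $\pi_i$ is the identity with probability $1/n!$. If $\varepsilon_t=\pm1$, all scores vanish at $\theta^*$ and $R=1+\nu(0)$. So the uniformity of $\nu(0)$ is also necessary for the theorem to hold for all $r$ and all noise distributions.

(iv) *Other parameters.* Formula (5) uses nothing about the law of the noise. With $T=\|S_\theta\|^2$ and $x=y=\widehat\varepsilon(\theta)$, it gives the law of $\mathcal R_m(\theta)-1$ given the data, for any $\theta$. Its right side is the mean of $(1+(z-1)s)^{m-1}$ over $s\in[F_{k-1},F_k]$, so this law is binomial with a success probability drawn uniformly from that interval. Read this way, (6) does the work of both the beta integral and the randomized probability integral transform (see Rüschendorf, 2009).

## 6 NUMERICAL ILLUSTRATION

The cancellation can be checked by hand. Take $n=2$ and $m=3$, and suppose that $T(x_1,x_2)<T(x_2,x_1)$. Then $(u_0,u_1,u_2)=(1,\frac{1+z}2,z)$, and the coefficients of (5) are the following probabilities.

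| Noise | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|
| $(x_1,x_2)$ | $7/12$ | $4/12$ | $1/12$ |
| $(x_2,x_1)$ | $1/12$ | $4/12$ | $7/12$ |
| Average | $1/3$ | $1/3$ | $1/3$ |

For example, the noise $(x_1,x_2)$ has rank $3$ exactly when both sampled permutations are the identity and the reference wins both ties. This has probability $\frac14\cdot\frac13$. Neither conditional law is uniform, but their average is, as (6) asserts.

## 7 CONCLUSIONS

The exact coverage of ScoPe follows from two finite identities. Random tie-breaking makes the conditional generating function of the rank a difference quotient of $u^m/m$. Averaging over the rearrangements of the noise cancels its denominator and leaves a telescoping sum. This proves Csáji's theorem under its original assumptions, without the exchangeability step or the rank step of the earlier proofs.
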